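# Which kinds of memory loss prevent chaos in congestion games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras showed that exponential discounting of past costs removes chaos from those two-resource congestion games that are close enough to symmetric. We ask whether some other way of forgetting removes it from all of them. Agents weight the cost observed $k$ rounds ago by $w_k$, where $w$ is any nonincreasing summable sequence. We prove that $w$ prevents chaos in every game and at every intensity of choice if and only if it is a sliding window: the last $m$ rounds count equally and older rounds do not count at all. For every other $w$ we give an explicit range of games with Li–Yorke chaos and positive entropy. For some $w$ this range contains every game, including the symmetric one. For mixtures of exponential discounts the range is sharp, and the boundary between chaos and period two is the share of memory placed on even lags. For $w_k=k^{-s}$ this boundary is $\min\{2^{-s},1/2\}$.

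## 1. Introduction

Congestion games with two resources and linear costs have one equilibrium and a convex potential, yet learning in them can be chaotic. Let $b$ be the fraction of agents on the first resource at equilibrium. Under multiplicative weights, where nothing is forgotten, every game with $b\ne1/2$ becomes chaotic once the intensity of choice $a$ is large [9].

Bielawski et al. [5] found that forgetting helps. If past costs fade by a factor $1-\sigma$ per round, then for

$$\frac{1-\sigma}{2-\sigma}<b<\frac1{2-\sigma}$$

a large intensity of choice leads to a cycle of period two. Beyond the endpoints of this interval chaos persists. It disappears from all games only at $\sigma=1$, when agents remember a single round.

Exponential discounting is special because it reduces the dynamics to a map of an interval. Experiments on recall often favor power laws [21], economists use quasi-hyperbolic weights [15], and algorithms often average over a fixed window. Does the protection against chaos come from how much is forgotten, or from the manner of forgetting? Can a long memory be safe in every game? And what does the number $\frac{1-\sigma}{2-\sigma}$ measure?

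**Our results.** Let $w_k$ be the weight of the cost observed $k$ rounds ago. The kernels $w$ that prevent chaos in all games are exactly the sliding windows (Theorem 4.1). With a window of any length $m$, every trajectory converges to a cycle whose period divides $m+1$. This holds in all congestion games with affine costs (Theorem 4.3).

For any other kernel the number

$$b^*(w)=\sup_{j\ge1}\ \frac{w_2+w_4+\dots+w_{2j}}{w_1+w_2+\dots+w_{2j}}\tag{1}$$

is positive, and each game with $b<b^*$ or $b>1-b^*$ is chaotic for large $a$ (Theorem 4.4). Forgetting can even create chaos. The kernel $(1,1,1,\frac12,\frac12,\frac12,0,\dots)$ makes every game chaotic for large $a$. This includes the symmetric game, where perfect memory and exponential discounting both give period two.

For mixtures of exponential discounts, the threshold $b^*$ is sharp: when $b^*<b<1-b^*$ and $a$ is large, trajectories converge to a cycle of period two or to the equilibrium (Theorem 4.8). This gives the phase diagram for power-law and quasi-hyperbolic forgetting, with that of [5] as a special case. Hyperbolic forgetting, $w_k=1/k$, prevents chaos in no asymmetric game.

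## 2. Related literature

**Chaos in games.** Li–Yorke chaos for multiplicative weights was proved in [19, 9] and extended to other regularizers in [4]. The closest work is [5], which treats the version of Experience-Weighted Attraction (EWA) proposed in [12]. Later papers study adaptive learning rates [20], attracting rotation-like cycles [6], natural invariant measures [7] and risk-sensitive agents [17]. To our knowledge none of them varies the shape of the memory. The tools of [5], period three and the Schwarzian derivative, do not apply here, since our state space may have any dimension, including infinite.

**Neurons with memory.** Our equation also describes a single self-inhibiting neuron, and the exponential kernel gives the chaotic neuron of Aihara, Takabe and Toyoda [2]. For binary threshold neurons with symmetric memory of length $m$, Cosnard, Moumida, Goles and de St. Pierre [10] used an energy to show that periods divide $m+1$. Theorem 4.3 adapts their idea and combines it with the standard Łojasiewicz argument for descent methods [1]. Our main contributions are the converse and the sharp threshold.

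**Methods.** We build orbits at $a=\infty$ and continue them to finite $a$, in the spirit of the anti-integrable limit of Aubry and Abramovici [3]. The orbits leave the equilibrium and return to it, like Marotto's snap-back orbits [16]. The facts about reciprocal power series in Lemma 4.2 are classical [14, 13, 11]. Obtaining scrambled sets from Mycielski's theorem [18] is also standard; see [8].

## 3. Model

### 3.1. Linear congestion games

A continuum of agents of mass $N$ chooses between two resources. When a fraction $x$ uses the first, the costs are $(1-b)Nx$ and $bN(1-x)$, where $b\in(0,1)$. Their difference is $N(x-b)$, so $b$ is the Nash equilibrium.

### 3.2. Learning with a memory kernel

A *kernel* is a sequence $1=w_1\ge w_2\ge\dots\ge0$. We write $W=\sum_k w_k$ and $p_d=w_d-w_{d+1}$.

- The *window* of length $m<\infty$ has $w_k=1$ for $k\le m$ and $w_k=0$ for $k>m$.
- A *mixture* has $w_k=\int_{[0,1]}\lambda^{k-1}\,d\mu(\lambda)$ for a probability measure $\mu$.

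Throughout, **every kernel is assumed to be summable or a mixture.** For summable $w$ let $q=\gcd\{d:p_d>0\}$, so that $w$ is constant on consecutive blocks of length $q$. If $W=\infty$, put $q=1$.

Agents play a logit response to the weighted sum of past costs. With $g(t)=1/(1+e^{-t})$, and with $N$ absorbed into the intensity of choice $a>0$, a *trajectory* is a solution of

$$y_n=-\sum_{k\ge1}w_k(x_{n-k}-b)\qquad(n\in\mathbb Z),\tag{2}$$

$$x_n=g(ay_n)\qquad(n\ge0).\tag{3}$$

It is determined by its *prehistory* $x_{-1},x_{-2},\dots$, which may be any bounded real sequence. If $W=\infty$, we require all but finitely many of its terms to equal $b$.

A prehistory is *simple* if $x_{-k}=b$ for $k\ge2$. Then $y_0=b-x_{-1}$, so each $x_0\in(0,1)$ arises from exactly one simple prehistory. For $w_k=(1-\sigma)^{k-1}$ we get $y_{n+1}=(1-\sigma)y_n+b-x_n$, that is,

$$x_{n+1}=\frac{x_n^{1-\sigma}}{x_n^{1-\sigma}+(1-x_n)^{1-\sigma}e^{a(x_n-b)}}.$$

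This is the EWA map of [5].

The substitution $(x,y,b)\mapsto(1-x,-y,1-b)$ preserves (2) and (3). We call it the *symmetry*. If $W<\infty$, the *perturbed equilibrium* is the unique solution of $\bar x=g(aW(b-\bar x))$.

### 3.3. Predictability and chaos

The distance between two trajectories at time $n$ is $d_n(x,x')=\sum_{k\ge1}2^{-k}|x_{n-k}-x'_{n-k}|$.

**Definition 3.1.** The system is *predictable* if every trajectory is asymptotic to a periodic sequence. It is *chaotic* if there is a family of trajectories, whose prehistories lie in $[0,1]$ and differ only in $x_{-1}$, with the following two properties.

1. It has an uncountable subfamily in which distinct members satisfy $\liminf d_n=0<\limsup d_n$.
2. There are $\varepsilon,h>0$ such that, for all large $n$, it has at least $e^{hn}$ members, any two of which differ by at least $\varepsilon$ at some time in $[0,n]$.

For summable $w$, one step of the dynamics is a continuous map of the compact space $[0,1]^{\mathbb N}$ of histories. If the system is chaotic, this map is Li–Yorke chaotic and has positive topological entropy. If the system is predictable, the map has no Li–Yorke pair and all its recurrent points are periodic, so its entropy is zero by the variational principle.

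## 4. Results

### 4.1. The classification

**Theorem 4.1.** *If $w$ is a window, the system is predictable for all $a>0$ and $b\in(0,1)$. For any other kernel there is a nonempty open set of values of $b$, for each of which the system is chaotic for all large $a$.*

A kernel that is not a window has $b^*\ge w_2/(1+w_2)>0$. So Theorem 4.1 follows from Theorems 4.3 and 4.4 below.

### 4.2. The inverse kernel

Let $\hat w(z)=\sum_{k\ge0}w_{k+1}z^k$ and $1/\hat w(z)=\sum_{k\ge0}v_kz^k$, with $v_k=0$ for $k<0$. The two relations

$$Y_n=-\sum_{k\ge1}w_kX_{n-k},\qquad X_n=-\sum_{k\ge0}v_kY_{n+1-k}\qquad(n\in\mathbb Z)\tag{4}$$

are equivalent for sequences that vanish in the far past. They are also equivalent for bounded sequences when $w,v\in\ell^1$.

**Lemma 4.2.** *(a) If $w$ is a mixture, then $v_0=1$ and $v_k=-f_k$ for $k\geq1$, where $f_1\ge f_2\ge\dots\ge0$ and $\sum f_k=1-1/W$.*

*(b) If $q=1$, then $v\in\ell^1$ and $\sum v_k=1/W$.*

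*Proof.* (a) On $L^2(\mu)$ let $\Lambda$ be multiplication by $\lambda$, let $e$ be the constant function $1$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. Then $w_{n+1}=\langle\Lambda^ne,e\rangle$. Insert $I=\Pi+\langle\cdot,e\rangle e$ between consecutive factors $\Lambda$, and group the terms by the first occurrence of $\langle\cdot,e\rangle e$. For $n\ge1$ this gives $w_{n+1}=\sum_{k=1}^nf_kw_{n+1-k}$, where

$$f_k=\langle S^{k-1}\Lambda^{1/2}e,\Lambda^{1/2}e\rangle,\qquad S=\Lambda^{1/2}\Pi\Lambda^{1/2}.$$

Since $0\le S\le I$, the $f_k$ are nonnegative and nonincreasing. The recursion says that $1/\hat w(z)=1-\sum f_kz^k$. Let $z\uparrow1$.

(b) If $W=\infty$, use (a). Otherwise $\sum p_d=1$ and $(1-z)\hat w(z)=1-\sum p_dz^d$. For $|z|\le1$ the right side vanishes only if $z^d=1$ whenever $p_d>0$, hence only at $z=1$. Also $\hat w(1)=W\neq0$. By Wiener's lemma, an absolutely convergent power series with no zero in the closed unit disc has an absolutely convergent reciprocal. ∎

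### 4.3. Sliding windows: abrupt memory loss

In this subsection we allow any nonatomic congestion game with finitely many resources, affine costs and finitely many populations. Population $i$ splits its mass among its strategies in proportion to $\exp(-a_iC)$, where $a_i>0$ and $C$ is the total cost of the strategy over the last $m$ rounds.

**Theorem 4.3.** *In every such game, every trajectory converges to a periodic sequence whose period divides $m+1$.*

For $m=1$ and two resources, this is the behavior found in [5] at $\sigma=1$. The memory may therefore be arbitrarily long, provided that it is flat.

*Proof.* Let $\Delta$ be the product of simplices of feasible flows. The vector of strategy costs is $Gx+\gamma$. The matrix $G$ is symmetric, because $G_{ss'}$ is the sum of the slopes of the resources shared by the strategies $s$ and $s'$. Put $R(x)=\sum_ia_i^{-1}\sum_sx_{is}\log x_{is}$, which is strongly convex on $\Delta$. The flow $x_n$ minimizes $\langle x,\sum_{k=1}^m(Gx_{n-k}+\gamma)\rangle+R(x)$ over $\Delta$. Costs are bounded, so the flows $x_n$, $n\geq0$, stay in a compact subset of the relative interior of $\Delta$.

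On $\Delta^{m+1}$ define

$$\Phi(z^0,\dots,z^m)=\sum_{k<l}\langle z^k,Gz^l\rangle+\sum_k\big(m\langle\gamma,z^k\rangle+R(z^k)\big),$$

and let $z_r=(x_{r(m+1)},\dots,x_{r(m+1)+m})$. We pass from $z_{r-1}$ to $z_r$ by replacing one component at a time. At each replacement the other components are the $m$ latest flows, so the new component minimizes $\Phi$ with the others fixed. Writing $D_r=|z_r-z_{r-1}|$, we get constants $c,C>0$ with

$$\Phi(z_{r-1})-\Phi(z_r)\ge cD_r^2,\qquad|\nabla\Phi(z_r)|\le CD_r,$$

where the gradient is taken along $\Delta^{m+1}$. The first bound is strong convexity. The second holds because each partial gradient vanishes when its component is replaced, and afterwards changes only through the bilinear terms.

Let $z_*$ be an accumulation point of $(z_r)$. Then $e_r=\Phi(z_r)-\Phi(z_*)$ decreases to $0$, and $D_r\to0$. Since $\Phi$ is analytic near $z_*$, the Łojasiewicz inequality gives $\vartheta\in(0,1)$ and a neighborhood $U$ of $z_*$ on which $|\nabla\Phi|\ge|\Phi-\Phi(z_*)|^{1-\vartheta}$. If $z_r\in U$ and $e_r>0$, concavity gives $e_r^\vartheta-e_{r+1}^\vartheta\ge \vartheta cD_{r+1}^2/(CD_r)$. Hence

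$$2D_{r+1}\le D_r+C'(e_r^\vartheta-e_{r+1}^\vartheta),$$

and this also holds if $e_r=0$. Summing, the path from $z_{r_0}$ has length at most $D_{r_0}+C'e_{r_0}^\vartheta$ up to its first exit from $U$. If $r_0$ is large and $z_{r_0}$ is close to $z_*$, it never exits. It then has finite length, so $z_r\to z_*$. ∎

### 4.4. Gradual memory loss

**Theorem 4.4.** *Let $w$ be a kernel that is not a window. The system is chaotic for all sufficiently large $a$ in each of the following cases:*

1. *$b<b^*(w)$ or $b>1-b^*(w)$;*
2. *$q\ge3$ and $b\in(0,1)$ is arbitrary.*

The protection given by a window is therefore fragile. Lower the last weight of a window of length $m\ge3$ by an arbitrarily small amount. Then $b^*=1/2$, and every asymmetric game is chaotic for large $a$.

The proof starts from $a=\infty$. In that limit $x_n=1$ if $y_n>0$, $x_n=0$ if $y_n<0$, and any split is allowed if $y_n=0$. We construct orbits on which the agents are indifferent except during short excursions, each of which may start at either of two times. Lemma 4.5 turns these orbits into true trajectories. Lemmas 4.6 and 4.7 construct them for $q=1$ and $q\ge2$.

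#### 4.4.1. From infinite to finite intensity of choice

Let $P\subset\{1,2,\dots\}$ and $M=\{0,1,\dots\}\setminus P$. Assume that $M$ is infinite and that $w_{n'-n}>0$ for consecutive elements $n<n'$ of $M$. Given data $\alpha$ on $M$ and $\beta$ on $P$, the *linear problem* asks for sequences $X,Y$ satisfying (4) and

$$X_n=0\ \ (n<-1),\qquad Y=\alpha\ \text{ on }M,\qquad X=\beta\ \text{ on }P.$$

It has exactly one solution. Indeed $X_{-1}=-\alpha_0$, and for consecutive $n<n'$ in $M$ the equation for $Y_{n'}$ determines $X_n$ from the data and the earlier values.

We call $P$ *$K$-stable* if $\|(X,Y)\|\le K\|(\alpha,\beta)\|$ in the supremum norm, and if the solution tends to zero whenever the data do.

Fix $j\ge1$ with $w_{2j}>0$, and an integer $L\ge 2j+q$. For $\omega\in\{0,1\}^{\mathbb N}$ put

$$t_i=iL+q\omega_i,\qquad P_\omega=\bigcup_{i\ge1}\{t_i+1,\dots,t_i+2j-1\}.$$

A *skeleton with margin $c>0$* for $\omega$ is a bounded solution $(\xi,\eta)$ of (2) such that:

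- $\xi_n\in[c,1-c]$ for all integers $n\notin P_\omega$, and $\eta_n=0$ on $M$;
- on each block of $P_\omega$ the sequence $\xi$ reads $0,1,0,\dots,0$, with $\eta_n\le-c$ at the zeros and $\eta_n\ge c$ at the ones.

**Lemma 4.5.** *Suppose that every $P_\omega$ is $K$-stable and has a skeleton with margin $c$, where $K$, $c$ and the prehistory of the skeleton do not depend on $\omega$. Then the system is chaotic for all large $a$.*

*Proof.* Consider the function $g^{-1}(x)/a$ on $[2c/3,1-2c/3]$ and the function $g(ay)-\mathbf 1_{y>0}$ on $|y|\ge2c/3$. Both functions and their derivatives are bounded by a number $\theta$ that tends to $0$ as $a\to\infty$. Take $a$ so large that $K\theta\le c/3$.

Given $(X,Y)$ of norm at most $c/3$, solve the linear problem with data

$$\alpha_n=g^{-1}(\xi_n+X_n)/a,\qquad\beta_n=g(a(\eta_n+Y_n))-\xi_n.$$

This defines a contraction of the closed ball of radius $c/3$ into itself. A pair $(X,Y)$ in the ball is fixed exactly when $(\xi+X,\eta+Y)$ is a trajectory and $X_n=0$ for $n<-1$. So there is exactly one such trajectory within $c/3$ of the skeleton. Call it $x^\omega$. Its prehistory lies in $[0,1]$. We record three properties.

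*Separation.* If $\omega_i=0$ and $\omega_i'=1$, then at time $iL+1$ the first skeleton equals $0$ and the second is at least $c$. So $x^\omega$ and $x^{\omega'}$ differ there by at least $c/3$. This gives $2^n$ separated trajectories by time $nL+1$, which proves part 2 of Definition 3.1.

*Continuity.* A skeleton is determined recursively, as in the linear problem, so each of its terms depends on finitely many coordinates of $\omega$. If $\omega^k\to\omega$, every coordinatewise limit point of $x^{\omega^k}$ is a trajectory within $c/3$ of the skeleton for $\omega$. By uniqueness it is $x^\omega$. Thus each $x_n^\omega$ is continuous in $\omega$.

*Asymptotic pairs.* Let $\omega,\omega'$ differ in finitely many places, and let $(X,Y)$ be the difference of their trajectories. It is bounded and solves the linear problem for $P_\omega$ with data $(Y|_M,X|_{P_\omega})$. For large $n$ the datum at time $n$ has size at most $\theta Z_n$, where $Z_n=\max(|X_n|,|Y_n|)$. Split the data into a finitely supported part and a tail. Stability gives $\limsup Z_n\le K\theta\limsup Z_n$, so $Z_n\to0$.

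By the last two properties, the pairs $(\omega,\omega')$ with $\liminf d_n(x^\omega,x^{\omega'})=0$ form a dense $G_\delta$ set. So do the pairs that differ in infinitely many places, and these have $\limsup d_n>0$ by separation. Mycielski's theorem [18] says that for any dense $G_\delta$ subset of the square of a Cantor space, there is a Cantor set all of whose pairs of distinct points lie in that subset. This proves part 1. ∎

#### 4.4.2. Kernels with $q=1$

**Lemma 4.6.** *If $w$ is not a window, $q=1$ and $b<b^*$, then the hypotheses of Lemma 4.5 hold for some $j$ and all large $L$.*

*Proof. Step 1: one excursion.* Note that $b<b^*\le1/2$. Put

$$\Gamma_i=\sum_{k=1}^i\big((1-b)w_{2k}-bw_{2k-1}\big),\qquad\Gamma_0=0.$$

By (1), some $\Gamma_i$ is positive. Let $j$ be the first such index. Then $w_{2j}>0$, and $\tau=\Gamma_j/w_{2j}$ satisfies

$$0<\tau\le(\Gamma_j-\Gamma_{j-1})/w_{2j}\le1-2b.$$

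Set $\xi^*_n=b$ for $n<0$ and $\xi_0^*=1-\tau$. Let $\xi_1^*,\dots,\xi^*_{2j-1}$ be $0,1,0,\dots,0$. Equation (2) gives

$$\eta^*_{2i}=\tau w_{2i}-\Gamma_i\qquad(1\le i\le j),$$

$$\eta^*_{2i+1}=-\sum_{k=1}^i\big((1-b)w_{2k-1}-bw_{2k}\big)-w_{2i+1}(1-\tau-b)\qquad(0\le i<j).$$

The first expression is positive for $i<j$ and zero for $i=j$. The second is negative, because $b<1/2$ and $1-\tau\ge2b$. So the signs are those required of a skeleton, and the agents are indifferent again at time $2j$.

Subtracting consecutive instances of (2) shows that $\eta^*_{n+1}=\eta_n^*$ if and only if

$$\xi_n^*=\sum_{d\ge1}p_d\,\xi^*_{n-d}+w_\infty b,\qquad w_\infty=\lim_kw_k.\tag{5}$$

Define $\xi^*_n$ by (5) for $n\ge2j$. Then $\eta^*$ vanishes outside $\{1,\dots,2j-1\}$.

The right side of (5) is a convex combination. We claim that it lies in $(0,1)$ for all $n\ge2j$.

- Suppose $w_2<1$. For $n=2j$, weight $w_{2j}>0$ falls on the values $b$ and $1-\tau$. For larger $n$, weight $p_1>0$ falls on $\xi^*_{n-1}$, which lies in $(0,1)$ by induction.
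- Suppose $w_2=1$. Then $j=1$. By induction the only earlier value outside $(0,1)$ is $\xi_1^*=0$. Its weight $p_{n-1}$ is less than $1$, because $w$ is not a window.

By (4) and Lemma 4.2(b), $\sum_n|\xi_n^*-b|<\infty$. So the values $\xi_n^*$ with $n\notin\{1,\dots,2j-1\}$ lie in a compact subset of $(0,1)$.

*Step 2: stability.* By (4), the linear problem for $P=P_\omega$ reduces to

$$\sum_{s\in P}v_{n+1-s}Y_s=-\beta_n-\sum_{s\in M}v_{n+1-s}\alpha_s\qquad(n\in P).$$

Every diagonal block of the matrix on the left equals $V=(v_{n+1-s})_{1\le n,s\le2j-1}$. A null vector of $V$, extended by zero, would solve the linear problem for the single block $\{1,\dots,2j-1\}$ with zero data. So $V$ is invertible.

The rest of the matrix has norm at most $\sum_{k\ge L-2j}|v_k|$ on $\ell^\infty(P)$. For large $L$ the Neumann series therefore gives an inverse of norm at most $2\|V^{-1}\|$. All the operators involved preserve sequences tending to zero. Recovering $X$ from (4), we see that $P_\omega$ is $K$-stable, with $K$ independent of $\omega$ and of large $L$.

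*Step 3: many excursions.* The sequences

$$\xi^0_n=b+\sum_{i\geq1}(\xi^*_{n-t_i}-b),\qquad\eta^0_n=\sum_{i\geq1}\eta^*_{n-t_i}$$

satisfy (2), and $\eta^0$ vanishes on $M$. For $t_i\le n<t_{i+1}$,

$$|\xi_n^0-\xi^*_{n-t_i}|\le\delta_L:=\sum_{k\ge L-1}|\xi_k^*-b|.$$

Add the solution of the linear problem with $\alpha=0$ and with $\beta$ chosen to restore the values $0,1,\dots,0$ on each block. This correction has norm at most $K\delta_L$, and $\delta_L\to0$. For large $L$ the result is a skeleton with prehistory identically $b$, and with a margin independent of $\omega$. ∎

#### 4.4.3. Kernels with $q\ge2$

Now the recursion (5) does not mix residue classes modulo $q$, and $v$ is not summable. One excursion moves flow permanently from one class to its neighbor. We recover stability by letting successive excursions visit the classes in cyclic order.

**Lemma 4.7.** *Suppose that $w$ is not a window and $q\ge2$. Then $\kappa=q/W$ lies in $(0,1)$. If*

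$$b<\frac{q-\kappa}{q(2-\kappa)}=\frac12+\frac{(q-2)\kappa}{2q(2-\kappa)},\tag{6}$$

*then the hypotheses of Lemma 4.5 hold with $j=1$ for all large $L\equiv1\pmod q$.*

*Proof.* The kernel $\tilde w_k=w_{qk}$ is not a window, and its sum is $1/\kappa$. So $\kappa<1$. The lags at which it drops have greatest common divisor $1$, so by Lemma 4.2(b) its inverse $\tilde v$ is absolutely summable, with sum $\kappa$.

The partial sums $u_k=\tilde v_0+\dots+\tilde v_k$ satisfy $u_0=1$ and $u_k=\sum_{d=1}^kp_{qd}u_{k-d}$. Each $p_{qd}$ is less than $1$, so induction gives $0\le u_k<1$ for $k\ge1$. Since $u_k\to\kappa$,

$$\sup_{k\ge1}u_k<1.\tag{7}$$

*Step 1: reduction to a $q\times q$ matrix.* Write $P_\omega=\{s_1<s_2<\cdots\}$ and $s_0=0$. Note that $s_{i+1}\equiv s_i+1\pmod q$ for $i\ge1$. Let $X$ be any sequence that is bounded on the negative integers. Put $Y_n=-\sum_kw_kX_{n-k}$, $\alpha=Y|_M$ and $H_n=\sum_{l\ge0}\tilde w_{l+1}X_{n-ql}$. Then

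$$Y_{n+1}=-\sum_{r=0}^{q-1}H_{n-r},\qquad H_n-H_{n-q}=Y_n-Y_{n+1},\qquad X_n=\sum_{l\ge0}\tilde v_lH_{n-ql}.\tag{8}$$

Let $m_i=-Y_{s_i}$, and let $h_i\in\mathbb R^q$ have coordinates $h_i^r=H_{s_i-2q+r}$ for $0\le r<q$. Put $\chi_0=-1$, $\chi_{q-1}=1$, and $\chi_r=0$ otherwise.

We write $\approx$ for equality up to an error of at most $C_L\|\alpha\|+\delta_L\|H\|$. Here $\delta_L\to0$ as $L\to\infty$, and neither constant depends on $i$, $n$ or $\omega$.

By the second identity in (8), $|H_n-H_{n-q}|\le2\|\alpha\|$ for $n\ge0$, except at the times $s_i-1$ and $s_i$. At those times there are additional terms $m_i$ and $-m_i$. So for $n\equiv s_i+r\pmod q$,

$$H_n\approx\begin{cases}h_i^r,&s_{i-1}<n<s_i-1,\\ h_i^r+\chi_rm_i,&s_i-1\le n<s_{i+1}-1.\end{cases}\tag{9}$$

Insert (9) into the third identity in (8). For $n\ge s_i-1$, the terms with $n-ql\le s_{i-1}$ have $l\ge(L-q-1)/q$. They involve only a tail of $\tilde v$ and are absorbed in $\delta_L\|H\|$. Thus, for $s_i-1\le n<s_{i+1}-1$,

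$$X_n\approx\kappa h_i^r+\chi_ru_km_i,\qquad k=\lfloor(n-s_i+1)/q\rfloor.\tag{10}$$

Taking $n=s_i$ in (10), and then using (9), we obtain

$$m_i\approx\kappa h_i^0-X_{s_i},\qquad h_{i+1}\approx Ah_i+X_{s_i}(0,\dots,0,-1,1),\tag{11}$$

where

$$A(h^0,\dots,h^{q-1})=\big(h^1,\dots,h^{q-2},\ h^{q-1}+\kappa h^0,\ (1-\kappa)h^0\big).$$

The matrix $A$ is column-stochastic. Since $0<\kappa<1$, its graph is strongly connected and has cycles of lengths $q$ and $q-1$. So $A$ is primitive, and its powers decay geometrically on vectors with coordinate sum zero. By (8), the coordinate sum of $h_i$ is $-\alpha_{s_i-q}$.

*Step 2: stability.* Let $(X,Y)$ solve the linear problem. Then $H_n\approx0$ for $n<s_1-1$. The decay of the powers of $A$, together with (11) and (9), gives

$$\|H\|\le C\big(\|\beta\|+C_L\|\alpha\|+\delta_L\|H\|\big),$$

with $C$ independent of $L$. The estimates for times $n<s_{i+1}-1$ use $H$ only at those times. So this inequality also holds for the supremum over each such initial segment, which is finite. For large $L$ we conclude that

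$$\|H\|\le2C(\|\beta\|+C_L\|\alpha\|).\tag{12}$$

If the data tend to zero, the errors in (9)–(11) have upper limit at most $\delta_L\limsup|H_n|$, because $\tilde v\in\ell^1$. The same argument then gives $\limsup|H_n|\le C\delta_L\limsup|H_n|$, so $H_n\to0$. By (8), $P_\omega$ is $K$-stable with $K$ independent of $\omega$.

*Step 3: the skeleton.* Put $\zeta=qb/(q-\kappa)$. Condition (6) says that $(2-\kappa)\zeta<1$. Let $\bar\xi_n=(1-\kappa)\zeta$ for $n\equiv1\pmod q$, and $\bar\xi_n=\zeta$ otherwise. This sequence has mean $b$ over each period, so $(\bar\xi,0)$ satisfies (2).

Add to it the solution of the linear problem with $\alpha=0$ and $\beta=-\bar\xi|_{P_\omega}$, and call the result $(\xi,\eta)$. Then $\eta=0$ on $M$, $\xi=0$ on $P_\omega$, and $\xi_n=\bar\xi_n$ for $n<s_1-1$.

Apply Step 1 to $X=\xi-b$. By (12), applied to the added solution, $\|H\|$ is bounded independently of $L$. So the errors in $\approx$ now tend to zero uniformly as $L\to\infty$. Put $z_i=b(1,\dots,1)+\kappa h_i$. Since $X_{s_i}=-b$, relation (11) becomes

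$$m_i\approx z_i^0,\qquad z_{i+1}\approx Az_i.$$

Because $s_1-1\equiv1\pmod q$, we have $z_1=\zeta(1,\dots,1,1-\kappa)$, and this vector is fixed by $A$. Every $z_i$ has coordinate sum $qb$. Hence $z_i\approx z_1$ uniformly in $i$. It follows that $\eta_{s_i}\approx-\zeta$, and (10) gives

$$\xi_n\approx\begin{cases}\zeta(1-u_k),&r=0,\\ \zeta,&0<r<q-1,\\ \zeta(1-\kappa+u_k),&r=q-1.\end{cases}$$

For $n\in M$ the first line occurs only with $k\ge1$. By (7) and $(2-\kappa)\zeta<1$, all these values lie in a fixed compact subset of $(0,1)$. So for large $L$ we have a skeleton whose margin and prehistory do not depend on $\omega$. ∎

*Proof of Theorem 4.4.* By the symmetry we may assume $b\le1/2$. If $q=1$, apply Lemmas 4.6 and 4.5. If $q\ge2$, the right side of (6) is at least $1/2\ge b^*$, and it exceeds $1/2$ when $q\ge3$. Apply Lemmas 4.7 and 4.5. ∎

### 4.5. Mixtures: long-term behavior for $b\in(b^*,1-b^*)$

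Let $w$ be a mixture. Either $w_2=0$, or the ratios $w_{k+1}/w_k$ are nondecreasing by the Cauchy–Schwarz inequality. In both cases the fractions in (1) are nondecreasing in $j$. The alternating partial sums of $w$ lie in $[0,1]$. Therefore

$$b^*=\frac{w_2+w_4+\cdots}{w_1+w_2+\cdots}\quad\text{if }W<\infty,\qquad b^*=\frac12\quad\text{if }W=\infty.\tag{13}$$

**Theorem 4.8.** *Let $w$ be a summable mixture and let $b^*<b<1-b^*$. For all large $a$ there is a cycle of period two such that every trajectory converges to this cycle or to $\bar x$. Among the trajectories with simple prehistory and $|y_0|\le\min(b,1-b)$, at most one converges to $\bar x$.*

The condition on $y_0$ excludes only those initial states $x_0$ whose distance from $0$ or $1$ is exponentially small in $a$.

By Lemma 4.2(a) and (4), every trajectory satisfies

$$y_{n+1}=b-x_n+\sum_{k\ge1}f_ky_{n+1-k}.\tag{14}$$

Let $f_{\rm o}$ and $f_{\rm e}$ be the sums of the $f_k$ over odd and even $k$, and put $\rho=f_{\rm o}+f_{\rm e}<1$. By (13),

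$$b^*=\frac12\Big(1-\frac{\hat w(-1)}{\hat w(1)}\Big)=\frac{f_{\rm o}}{1+f_{\rm o}-f_{\rm e}}.\tag{15}$$

The main step is to show that a nearly empty resource is strictly preferred in the next round.

**Lemma 4.9.** *Let $b>b^*$. There is $c\in(0,b/6]$ such that, for all large $a$, every trajectory satisfies $y_{n+1}\ge3c-x_n$ for all large $n$. If the prehistory is simple and $y_0\ge-(1-b)$, this holds for all $n\ge0$.*

*Proof.* Put $B=(1-b)/(1-f_{\rm e})$ and $\gamma=b-Bf_{\rm o}$. By (15), $\gamma>0$. Let $\varepsilon=(1-\rho)\gamma/8$, and take $a$ so large that $g(-a\varepsilon)\le\varepsilon$. Define

$$E_n=\max\Big\{0,\ -y_n-B,\ \tfrac12(-y_n-y_{n-1}-B)\Big\}.$$

Let $n\ge0$ and suppose that $E_s\le E$ for all $s\le n$. Grouping terms in pairs, any $l$ consecutive values $y_s$ with $s\le n$ have sum at least $-\lceil l/2\rceil B-lE$. Since $f$ is nonincreasing, summation by parts gives

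$$\sum_{k\ge1}f_ky_{n+1-k}\ge-Bf_{\rm o}-\rho E,\qquad\sum_{k\ge2}f_ky_{n+1-k}\ge-Bf_{\rm e}-\rho E.\tag{16}$$

The first inequality and (14) yield

$$y_{n+1}\ge\gamma-\rho E-x_n.\tag{17}$$

If $y_n<-\varepsilon$, then $x_n\le\varepsilon\le\gamma$. So $y_{n+1}\ge-\rho E$ and $y_{n+1}+y_n\ge-B-(1+\rho)E$.

If $y_n\ge-\varepsilon$, the second inequality in (16) gives

$$y_{n+1}\ge b-1-\varepsilon-Bf_{\rm e}-\rho E=-B-\varepsilon-\rho E,$$

and so $y_{n+1}+y_n\ge-B-2\varepsilon-\rho E$.

In both cases

$$E_{n+1}\le\tfrac{1+\rho}2E+\varepsilon.\tag{18}$$

The right side equals $E$ when $E=\gamma/4$. For a simple prehistory with $y_0\ge-(1-b)$, we have $E_s=0$ for $s\le0$. Induction then gives $E_n\le\gamma/4$ for all $n$.

For a general trajectory, $y$ is bounded. Take any $E>\limsup E_n$, and choose $n_0$ with $E_s\le E$ for $s\ge n_0$. Replacing $y_s$ by $0$ for $s<n_0$ makes the hypothesis of (16) true, and changes the sums there by $o(1)$ as $n\to\infty$. So (17) and (18) hold up to $o(1)$. It follows that $\limsup E_n\le\gamma/4$.

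In both situations (17) gives the claim with $c=\gamma/6$. ∎

*Proof of Theorem 4.8.* By Lemma 4.9 and the symmetry, there is a positive $c\le\min(b,1-b)/6$ such that, for large $a$,

$$3c-x_n\le y_{n+1}\le(1-x_n)-3c.\tag{19}$$

This holds eventually on every trajectory. It holds from time $0$ on the trajectories in the last sentence of the theorem. Increase $a$ so that

$$g(-2ac)\le c,\qquad\rho+ae^{-2ac}<1,\qquad ac(1-c)>1+\rho.$$

Once (19) holds, $x_n\le c$ implies $y_{n+1}\ge2c$ and $x_{n+1}\ge1-c$. In the same way, $x_n\ge1-c$ implies $y_{n+1}\le-2c$ and $x_{n+1}\le c$. So each trajectory is eventually of one of two types:

- (I) the $y_n$ alternate in sign and $|y_n|\ge2c$;
- (II) all $x_n$ lie in $[c,1-c]$.

Type I occurs: take the simple prehistory with $y_0=-2c$.

Consider bounded solutions of (14) with $x_n=g(ay_n)$ for all $n\in\mathbb Z$, and let $D=y-y'$ be the difference of two of them. If both satisfy $(-1)^ny_n\ge2c$ for all $n$, then

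$$\|D\|\le(\rho+ae^{-2ac})\|D\|.$$

If both satisfy $x_n\in[c,1-c]$ for all $n$, then

$$ac(1-c)\|D\|\le\|x-x'\|\le(1+\rho)\|D\|.\tag{20}$$

In either case $D=0$. So there is at most one solution of each kind. By uniqueness, the first is invariant under the shift by two, and is a cycle of period two. The second is invariant under the shift by one, so it is the constant $\bar x$.

For a trajectory of type I, every coordinatewise limit point of its shifts of the appropriate parity is a solution of the first kind. By compactness, the cycle exists and the trajectory converges to it. In the same way, a trajectory of type II converges to $\bar x$.

Finally, take two trajectories with simple prehistories and $|y_0|\le\min(b,1-b)$ that converge to $\bar x$. Both have $x_n\in[c,1-c]$ for all $n\ge0$, and $y_n=0$ for $n<0$. Then (20), with suprema over $n\geq0$, shows that they coincide. ∎

**Corollary 4.10.** *Let $w$ be any mixture, and fix $b\notin\{b^*,1-b^*\}$, where $b^*$ is given by (13). For all large $a$, the system is predictable if $b^*<b<1-b^*$ and chaotic otherwise.*

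This follows from Theorems 4.4 and 4.8, since the only mixture that is a window has length one and $b^*=0$. The three standard models of forgetting have the following thresholds.

| Forgetting | $w_k$ for $k\ge2$ | $b^*$ |
|---|---|---|
| exponential, $0\le\sigma\le1$ | $(1-\sigma)^{k-1}$ | $\dfrac{1-\sigma}{2-\sigma}$ |
| quasi-hyperbolic, $0<\beta,\delta<1$ | $\beta\delta^{k-1}$ | $\dfrac{\beta\delta}{(1+\delta)(1-\delta+\beta\delta)}$ |
| power law, $s>0$ | $k^{-s}$ | $\min\{2^{-s},\tfrac12\}$ |

The second kernel is a mixture with atoms at $0$ and $\delta$. The third has $d\mu=\Gamma(s)^{-1}(\log\frac1\lambda)^{s-1}d\lambda$.

For any summable mixture, the predictable interval has length $W^{-1}\int(1+\lambda)^{-1}d\mu$, which lies between $1/(2W)$ and $1/W$. Within this class, the size of the protected range is thus inversely proportional to the total memory, up to a factor of two.

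## 5. Conclusions

Whether memory loss prevents chaos in all two-resource linear congestion games depends on its shape. Windows of every length do so, and no other nonincreasing summable kernel does. Mixtures of exponential discounts protect an interval of nearly symmetric games, whose endpoints are the shares of memory on even and odd lags. The number $\frac{1-\sigma}{2-\sigma}$ of [5] is the even share of the exponential kernel.

As in [5], the chaos proved here is topological, and we make no claim that it is seen from typical initial states. For mixtures we have not treated the boundary values $b=b^*$ and $b=1-b^*$. For general kernels the exact set of chaotic games remains open, and Theorem 4.4(2) shows that it can be all of $(0,1)$. We have also not treated nonsummable kernels other than mixtures.
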